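\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of the Reconstruction Error Bound for Dynamic Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic orthogonal matching pursuit (DOMP) is a greedy method for sparse data reconstruction that may select several indices per iteration. Zhao and Luo proved that, under a restricted isometry condition, its error is at most a geometrically decaying term plus a multiple of the noise level. We give a short, self-contained proof of their theorem. One application of the Cauchy--Schwarz inequality shows that if an iteration selects no new correct index, then the error is already at the noise level. For sparsity level $k$, one of the first $k+1$ iterations must be of this kind. No auxiliary optimization problem or error recursion is needed. The same argument weakens the hypotheses of the theorem and removes the geometric term from the $(k+1)$st iterate on.
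\end{abstract}

\section{Introduction}

Sparse data reconstruction asks for the significant entries of an unknown vector $x\in\mathbb{R}^n$, given the measurements
$$ y=Ax+\nu . $$
Here $A$ is a known $m\times n$ matrix with $m<n$, and $\nu$ is an unknown error. Orthogonal matching pursuit (OMP) \cite{PRK93} enlarges an estimated support by one index at a time and fits $y$ on that support by least squares. The dynamic variant DOMP of Zhao and Luo \cite{ZL21} adds up to $k$ indices at a time, where $1\le k\le n$ is the sparsity level. This paper simplifies the proof of their main theorem, an error bound for DOMP.

\subsection{Notation}

For $z\in\mathbb{R}^n$, let $\supp(z)=\{i:z_i\neq0\}$, and let $L_k(z)$ be the set of indices of $k$ entries of largest magnitude, with ties resolved in favor of smaller indices. An index set $U$ has cardinality $|U|$ and complement $\overline U$. The vector $z_U\in\mathbb{R}^n$ agrees with $z$ on $U$ and vanishes elsewhere. The matrix $A_U$ consists of the columns of $A$ indexed by $U$. Throughout the paper,
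$$ S=L_k(x),\qquad \nu'=Ax_{\overline S}+\nu,\qquad\text{so that}\qquad y=Ax_S+\nu' . $$

\subsection{Existing results}

The results discussed here are stated in terms of the following quantity.

\begin{Def}\cite{CT05}\label{def:ric}
The restricted isometry constant (RIC) $\delta_t$ of $A$ is the least $\delta\ge0$ for which
$$ (1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2\quad\text{whenever } |\supp(z)|\le t . $$
\end{Def}

Davenport and Wakin \cite{DW10} showed that OMP recovers a $k$-sparse vector from exact measurements in $k$ iterations if $\delta_{k+1}<1/(3\sqrt k)$. Mo \cite{M15} obtained the sharp condition $\delta_{k+1}<1/\sqrt{k+1}$ by a weighted polarization identity. His result was extended to noisy support recovery in \cite{WZWTM15}, and to generalized OMP, which selects a fixed number of indices per iteration, in \cite{CG16}.

The closest precedent for our argument is the analysis of regularized OMP by Needell and Vershynin \cite[Section 2]{NV10}. They show that at each iteration either correct indices are selected or the error bound already holds, and they carry the bound forward by least-squares optimality. Wang, Kwon and Shim \cite[Section IV]{WKS12} use the same alternative for generalized OMP.

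For DOMP, the only proof of the error bound that we know is the original one \cite{ZL21}. It introduces a penalized least-squares problem on an enlarged support and compares its solution with the DOMP iterate. This leads to a contracting recursion for iterations that select no index of $S$. That recursion is composed with an expanding one for the other iterations, and the penalty is then sent to infinity.

\subsection{Contribution of the paper}

We show that the alternative of Needell and Vershynin holds for DOMP and follows from one chain of inequalities, (\ref{eq:key}) below. At an iteration that misses $S$, the error is already at the noise level, so there is nothing to contract. This removes the penalized problem, its perturbation and projection estimates, the limit, and the composition of recursions. We retain three elementary ideas from \cite{ZL21}: counting the iterations that select an index of $S$, distinguishing whether $k$ or fewer indices are selected, and comparing residuals. Every step is proved here, starting from Definition \ref{def:ric}.

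Section \ref{sec:alg} recalls the algorithm. Section \ref{sec:bounds} states and proves the error bound and then deduces finite convergence.

\section{Dynamic orthogonal matching pursuit}\label{sec:alg}

\noindent\textbf{DOMP Algorithm} \cite{ZL21}.
\begin{itemize}
\item[S1] Fix $\gamma\in(0,1]$, and start from $x^{(0)}=0$ and $S^{(0)}=\emptyset$.
\item[S2] For $p=0,1,\dots$, compute $r^{(p)}=A^T(y-Ax^{(p)})$ and
\begin{align*}
\Theta^{(p)}&=\{i\in L_k(r^{(p)}):\ |r^{(p)}_i|\ge\gamma\|r^{(p)}\|_\infty\},\\
S^{(p+1)}&=S^{(p)}\cup\Theta^{(p)},\\
x^{(p+1)}&\in\arg\min\{\|y-Az\|_2:\ \supp(z)\subseteq S^{(p+1)}\}.
\end{align*}
\end{itemize}

A stopping rule only truncates this sequence and plays no part in the analysis. The normal equations of the least-squares step give
\begin{equation}\label{eq:opt}
(r^{(p)})_{S^{(p)}}=0 ,
\end{equation}
and this also holds for $p=0$ because $S^{(0)}$ is empty.

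\section{Reconstruction error bounds}\label{sec:bounds}

We use one standard consequence of Definition \ref{def:ric} (cf.\ \cite{FR13}).

\begin{Lem}\label{lem:rip}
If $\supp(u)\subseteq U$, $|U|\le t$ and $w\in\mathbb{R}^m$, then
$$ \|u-[A^T(Au+w)]_U\|_2\le\delta_t\|u\|_2+\sqrt{1+\delta_t}\,\|w\|_2 . $$
\end{Lem}

\emph{Proof.} The eigenvalues of $A_U^TA_U$ lie in $[1-\delta_t,1+\delta_t]$. Hence $\|I-A_U^TA_U\|_2\le\delta_t$ and $\|A_U^T\|_2\le\sqrt{1+\delta_t}$, and the triangle inequality gives the claim. \hfill$\Box$

\subsection{Main result for DOMP}

Set
$$ \mu=\max\{1,\gamma\sqrt k\},\qquad \kappa=\sqrt{1+\mu^2}. $$

\begin{Thm}\label{thm:main}
Let $t$ be a positive integer with $\delta:=\delta_t<1/\kappa$. For every $p\ge0$ with $|S^{(p+1)}|\le t-k$, the DOMP iterate satisfies
\begin{equation}\label{eq:main}
\|x^{(p+1)}-x_S\|_2\le
\begin{cases}
\varrho\|x_S-x^{(0)}\|_2+\tau\|\nu'\|_2 & \text{if } p<k,\\
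\tau\|\nu'\|_2 & \text{if } p\ge k,
\end{cases}
\end{equation}
where
\begin{equation}\label{eq:const}
\varrho=\sqrt{\frac{1+\delta}{1-\delta}},\qquad
\tau=\frac{1}{\sqrt{1-\delta}}\left(2+\frac{\kappa(1+\delta)}{1-\kappa\delta}\right).
\end{equation}
\end{Thm}

Taking $t=ck$ gives the main theorem of \cite{ZL21}, with its original hypotheses and rate.

\begin{Cor}[Zhao and Luo]\label{cor:ZL}
Let $c>2$ be an integer, let $\phi=1+\sqrt{1+k\gamma^2}$, and assume that
\begin{equation}\label{eq:ZLcond}
\delta:=\delta_{ck}<\frac{1}{\sqrt{1+\phi^2}} .
\end{equation}
Then $\beta:=\phi\delta/\sqrt{1-\delta^2}<1$, and for every $p\ge0$ with $|S^{(p+1)}|\le(c-2)k$,
\begin{equation}\label{eq:ZL}
\|x^{(p+1)}-x_S\|_2\le\beta^p(\varrho/\beta)^k\|x_S-x^{(0)}\|_2+\tau\|\nu'\|_2 .
\end{equation}
Here $\varrho$ and $\tau$ are given by (\ref{eq:const}), so $\tau$ depends only on $\delta_{ck}$, $k$ and $\gamma$.
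\end{Cor}

The division by $\beta$ is legitimate: $\delta_{ck}=0$ would make the columns of $A$ orthonormal, which is impossible for $m<n$.

\subsection{Proof of the main result}

The first lemma compares the selected entries of the gradient with those left out.

\begin{Lem}\label{lem:select}
Let $r=r^{(j)}$ and $\Theta=\Theta^{(j)}$. If $|D|\le k$ and $D\cap\Theta=\emptyset$, then $\|r_D\|_2\le\mu\|r_\Theta\|_2$.
\end{Lem}

\emph{Proof.} If $\Theta=L_k(r)$, then $\|r_D\|_2\le\|r_\Theta\|_2$. Otherwise one of the $k$ largest magnitudes is below $\gamma\|r\|_\infty$, and hence so is $|r_i|$ for every $i\notin\Theta$. Since $\Theta$ contains an index of maximal magnitude,
$\|r_D\|_2\le\gamma\sqrt k\,\|r\|_\infty\le\gamma\sqrt k\,\|r_\Theta\|_2$. \hfill$\Box$

\medskip
The second lemma bounds the error at an iteration that selects no new index of $S$.

\begin{Lem}\label{lem:miss}
Let $\delta:=\delta_t<1/\kappa$ and $|S^{(j+1)}|\le t-k$. If $\Theta^{(j)}\cap(S\setminus S^{(j)})=\emptyset$, then
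$$ \|x_S-x^{(j)}\|_2\le\frac{\kappa\sqrt{1+\delta}}{1-\kappa\delta}\,\|\nu'\|_2 . $$
\end{Lem}

\emph{Proof.} Write $u=x_S-x^{(j)}$, $r=r^{(j)}=A^T(Au+\nu')$ and $\Theta=\Theta^{(j)}$. Let $T=S\cup S^{(j)}$ and $U=T\cup\Theta=S\cup S^{(j+1)}$, so that $\supp(u)\subseteq T$ and $|U|\le t$.

By (\ref{eq:opt}) we have $r_T=r_{S\setminus S^{(j)}}$, so Lemma \ref{lem:select} gives $\|r_T\|_2\le\mu\|r_\Theta\|_2$. The hypothesis implies $\Theta\cap T\subseteq S^{(j)}$, so (\ref{eq:opt}) also gives $r_\Theta=r_{U\setminus T}$. Therefore
$$ \|u-r_U\|_2^2=\|u-r_T\|_2^2+\|r_\Theta\|_2^2 . $$
The triangle inequality, the Cauchy--Schwarz inequality in $\mathbb{R}^2$ and Lemma \ref{lem:rip} now yield, in turn,
\begin{equation}\label{eq:key}
\|u\|_2\le\|u-r_T\|_2+\mu\|r_\Theta\|_2
\le\kappa\|u-r_U\|_2
\le\kappa\delta\|u\|_2+\kappa\sqrt{1+\delta}\,\|\nu'\|_2 .
\end{equation}
Since $\kappa\delta<1$, the claim follows. \hfill$\Box$

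\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{thm:main}.}}
Let $0\le j\le p$. The vector $x^{(j)}$ is feasible for the least-squares problem defining $x^{(p+1)}$. Both $x_S-x^{(j)}$ and $x_S-x^{(p+1)}$ are supported on $S\cup S^{(p+1)}$, which has at most $t$ elements. Thus
\begin{align*}
\sqrt{1-\delta}\,\|x_S-x^{(p+1)}\|_2-\|\nu'\|_2
&\le\|y-Ax^{(p+1)}\|_2\le\|y-Ax^{(j)}\|_2\\
&\le\sqrt{1+\delta}\,\|x_S-x^{(j)}\|_2+\|\nu'\|_2 ,
\end{align*}
and so
\begin{equation}\label{eq:carry}
\|x_S-x^{(p+1)}\|_2\le\varrho\|x_S-x^{(j)}\|_2+\frac{2\|\nu'\|_2}{\sqrt{1-\delta}} .
\end{equation}
The choice $j=0$ proves the first line of (\ref{eq:main}).

Now let $p\ge k$. Since $|S|=k$, at most $k$ of the $k+1$ iterations $j=0,\dots,k$ can add a new index of $S$. Hence Lemma \ref{lem:miss} applies to some $j\le k\le p$. Substituting its bound into (\ref{eq:carry}) proves the second line. \hfill$\Box$

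\medskip
\noindent\textbf{\emph{Proof of Corollary \ref{cor:ZL}.}}
Condition (\ref{eq:ZLcond}) says that $\phi^2\delta^2<1-\delta^2$, that is, $\beta<1$. Since $\phi>2$, we have $\kappa=\max\{\sqrt2,\phi-1\}<\phi$, and so $\kappa\delta\le\beta<1$. Theorem \ref{thm:main} therefore applies with $t=ck$. For $p\ge k$ it gives (\ref{eq:ZL}) directly. For $p<k$ it gives (\ref{eq:ZL}) because $\varrho\le\varrho^k\beta^{p-k}$. \hfill$\Box$

\begin{Rem}
The shorter proof loses nothing in the noise constant. The theorem in \cite{ZL21} leaves this constant unspecified, but its proof gives the value
$$ \tau_0=\frac{2}{\sqrt{1-\delta}}\,\frac{\varrho^k-1}{\varrho-1}
+\frac{1}{1-\beta}\left(\frac{\phi\sqrt{1+\delta_k}}{\sqrt{1-\delta^2}}+\frac{\sqrt{1+\delta}}{1-\delta}\right). $$
Under (\ref{eq:ZLcond}) we have $\kappa\delta\le\beta<1\le\varrho$ and $\kappa\sqrt{1+\delta}\le\kappa+\kappa\delta/2<\kappa+1/2<\phi$. Consequently
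$$ \sqrt{1-\delta}\,\tau=2+\frac{\kappa+\kappa\delta}{1-\kappa\delta}
\le2+\frac{\phi/\sqrt{1+\delta}+\varrho}{1-\beta}\le\sqrt{1-\delta}\,\tau_0 . $$
\end{Rem}

\subsection{Finite convergence}

Zhao and Luo deduce from their bound that DOMP identifies $S$ when the noise is sufficiently small and sufficiently many iterations are allowed. Theorem \ref{thm:main} makes both requirements explicit.

\begin{Cor}
Assume that $\delta_t<1/\kappa$, $p\ge k$ and $|S^{(p+1)}|\le t-k$. If $\nu'=0$, then $x^{(p+1)}=x_S$. If $\min_{i\in S}|x_i|>2\tau\|\nu'\|_2$, then $L_k(x^{(p+1)})=S$.
\end{Cor}

\emph{Proof.} The first claim is immediate from (\ref{eq:main}). Under the hypothesis of the second, (\ref{eq:main}) shows that $|x^{(p+1)}_i|>\tau\|\nu'\|_2$ for $i\in S$, while $|x^{(p+1)}_i|\le\tau\|\nu'\|_2$ for $i\notin S$. \hfill$\Box$

\section{Conclusions and future work}

The error bound for DOMP follows from the inequality (\ref{eq:key}), a count of correct indices, and the monotonicity of the residual. The argument requires only $\delta_t<1/\sqrt{\max\{2,1+k\gamma^2\}}$ and permits $t-k$ selected indices in place of $t-2k$. For $\gamma=1$ this threshold equals the sharp value $1/\sqrt{k+1}$ for OMP \cite{M15}, although the order of the RIC differs. We have not determined whether it is sharp for DOMP. The enhanced algorithm EDOMP of \cite{ZL21} is not covered, since its pruning step need not preserve the monotonicity of the residual.

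\end{document}
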